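\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\Deval}{\mathcal{D}_{\mathrm{eval}}}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\ghi}{\overline{\gamma}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Bin}{\mathrm{Bin}}

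\title{Optimal Coverage Bounds for Conformal Prediction Under Attack,\\
Simultaneously over All $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) loses its coverage guarantee when test inputs are attacked. \citet{massena} showed that $m$ holdout points suffice to bound the coverage under attack for all budgets at once, with confidence $1-\delta$ and a margin of order $\sqrt{\log(m/\delta)/m}$. Their guarantee, like the sharper confidence bands available for nested events, requires the norm of the attacker to be fixed in advance. In this work, we prove coverage bounds that hold simultaneously for all budgets \emph{and all $\ell_p$ norms} on $\R^d$, under the same assumptions and without the $\log m$ factor. If budgets are resolved up to a factor $e^\eta$, the best possible worst-case width is
$(1+o(1))\sqrt{2\Lambda/m}$, where $\Lambda=\log\frac{1+\log d}{\delta\sqrt\eta}$ and $1\ll\Lambda\ll m$. Our bounds attain it, leading constant included. They rest on a Dvoretzky--Kiefer--Wolfowitz inequality for non-nested events, governed by how often two points exchange their robustness ranks as $p$ varies. We also determine how far the family of norms can be enlarged. Auditing all symmetric norms takes $d^{\Theta(1/\sqrt\eta)}$ points, and auditing all norms is impossible.
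\end{abstract}

\section{Introduction}

Neural networks deployed in safety-critical systems are expected to come with a measure of their uncertainty. Conformal Prediction (CP) supplies one: it turns any model into a set predictor that contains the true label with a prescribed probability \citep{vovk}. This guarantee concerns clean data, and small adversarial perturbations can destroy it \citep{rscp}.

One remedy is to enlarge the prediction sets. Another is to keep the standard (``vanilla'') sets and to \emph{audit} them, that is, to certify how much coverage survives an attack. \citet{massena} gave an audit that is valid for all attack budgets at once, so that the auditor does not need to guess the strength of the adversary.

However, the auditor must still guess the norm in which that strength is measured. A point that is robust in $\ell_1$ may be fragile in $\ell_\infty$, and converting one norm into another can cost a power of the dimension in the budget. Repeating the audit for each norm does not solve the problem either. There is a continuum of $\ell_p$ norms, and an adversary who reads the report may select one for which the holdout sample happened to be too optimistic.

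We remove this restriction and compute the price of doing so. Our contributions are as follows.
\begin{enumerate}
\item We prove coverage bounds that are simultaneous over all $p\in[1,\infty]$ and all budgets, for every continuous score. Budgets are inflated by a factor $e^\eta$, arbitrarily close to one. The factor $m$ in the logarithm of \citet{massena} is replaced by $(\log d)/\sqrt\eta$ (Theorem~\ref{thm:main}).
\item We give bounds with no inflation, in terms of a \emph{crossing number} that can be read off the holdout set (Theorem~\ref{thm:cross}). We also show that, for large $m$, the binomial bounds of \citet{massena} extend to all $\ell_p$ norms at inflated budgets, with no change in their risk level (Proposition~\ref{prop:binom}).
\item We show that no audit can improve on the width in Theorem~\ref{thm:main}, even in the leading constant, and that some inflation is unavoidable in the worst case (Theorem~\ref{thm:lp}).
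\item We determine the sample complexity for all symmetric norms, up to constants in the exponent, and show that it is infinite for all norms (Theorem~\ref{thm:sym}).
\end{enumerate}

\section{Background and Related Works}

\subsection{Split Conformal Prediction}

Let $\X\subset\R^d$ be the input space, with $d\ge2$, let $\Y$ be a finite set of labels, and let $s:\X\times\Y\to\R$ be a non-conformity score. Given a calibration set $\Dcal$ of $n$ points and a risk $\alpha\in[\frac1{n+1},1)$, split CP computes the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score $q_\alpha$ and predicts
\[
\mathcal C_\alpha(x)=\{y\in\Y: s(x,y)\le q_\alpha\}.
\]
The auditor holds a second sample $\Deval=(Z_1,\dots,Z_m)$, with $Z_i=(X_i,Y_i)$. All data points are i.i.d.\ with unknown law $P$, and $P_m$ is the empirical law of $\Deval$. Every statement below is conditional on $\Dcal$, so that $q_\alpha$ is fixed. Logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line.

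\subsection{Auditing Against a Fixed Norm}

Let $N$ be a norm on $\R^d$ and $\epsilon>0$, and write $\mathcal B_{N,\epsilon}(x)=\{x'\in\X:N(x'-x)\le\epsilon\}$. An \emph{$(N,\epsilon)$-attack} is a measurable map $h$ with $h(x,y)\in\mathcal B_{N,\epsilon}(x)$. Its coverage is $\gamma_h=P\{(x,y):y\in\mathcal C_\alpha(h(x,y))\}$. It lies between
\[
\glo(N,\epsilon)=P\Big\{\sup_{x'\in\mathcal B_{N,\epsilon}(x)}s(x',y)\le q_\alpha\Big\}
\quad\text{and}\quad
\ghi(N,\epsilon)=P\Big\{\inf_{x'\in\mathcal B_{N,\epsilon}(x)}s(x',y)\le q_\alpha\Big\}.
\]
Replacing $P$ by $P_m$ defines $\glo_m$ and $\ghi_m$. When $N=\|\cdot\|_p$ we write $p$ in place of $N$.

For $\delta'=\delta/(2m-2)$, consider the binomial confidence bounds
\[
b^+(g)=\max\{\pi\in[0,1]:\Prob(\Bin(m,\pi)\le mg)\ge\delta'\},\qquad b^-(g)=1-b^+(1-g).
\]
The main theorem of \citet{massena} states that, under Assumption~\ref{ass} below and for one norm $N$ fixed in advance, with probability at least $1-\delta$,
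\begin{equation}\label{eq:old}
b^-\big(\glo_m(N,\epsilon)\big)\le\gamma_h\le b^+\big(\ghi_m(N,\epsilon)\big)
\quad\text{for all $\epsilon>0$ and all $(N,\epsilon)$-attacks $h$.}
\end{equation}
(The proof in their appendix allows an additional $1/m$ on each side.) At empirical coverage $1/2$, the margin is asymptotic to $\sqrt{\log(m/\delta)/(2m)}$ as $m\to\infty$.

\subsection{Related Works}

\paragraph{Nested events}
The coverage of vanilla CP under attack was considered by \citet{rscp} and \citet{cas} before \citet{massena}. For a fixed norm, the relevant events are nested in $\epsilon$, so every confidence band for a distribution function applies. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart} thus already removes the $\log m$ from \eqref{eq:old}, and the bands of \citet{dw} refine it in the tails. In scenario optimization, \citet{care} and \citet{calafiore} obtain such bands from the sample that produced the decision. \citet[Remark~1]{calafiore} stresses that nesting is essential, using an example with independent Bernoulli coordinates. Our events are not nested. Our first lower bound counts how many such coordinates can be embedded among the $\ell_p$ balls.

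\paragraph{Uncertain threat models}
\citet{croce} certify a given input against all $\ell_p$ norms, which is a deterministic question. \citet{lechner} study learning when the perturbation set is only known to belong to a class. We take from \citet{ashtiani} the idea of measuring performance at a slightly inflated radius.

\paragraph{Families of distribution functions}
\citet{kuelbs} prove central limit theorems for empirical processes indexed by a time and a level, and \citet{bartl} prove a DKW inequality that is uniform over linear marginals. That a bounded number of oscillations along one parameter leads to logarithmic complexity is known from \citet{balcan}. Our inequality only needs the \emph{average} number of crossings, and has the sharp leading constant.

\paragraph{Approximation of norms}
\citet{rudelson} covers the symmetric norms by recording their values on a finite set of test vectors, a scheme that we follow. \citet[Theorem~4.2]{andoni} approximate any symmetric norm within $1+\eta$ using $d^{O(\log(1/\eta)/\eta)}$ vectors. We use $d^{O(1/\sqrt\eta)}$ test vectors. Indexing norms by the subsets of a separated set, as in our last lower bound, is a known device \citep[see][]{pisier}.

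\paragraph{Paper Outline.}
Section~\ref{sec:bounds} presents the coverage bounds. Section~\ref{sec:opt} establishes their optimality and treats larger families of norms. Section~\ref{sec:num} evaluates the margins numerically. Proofs are in the appendices.

\section{Certifiable Coverage Bounds Under an Unknown Norm}\label{sec:bounds}

In this section, the attacker chooses both $p$ and $\epsilon$, possibly after seeing all the data.

\subsection{Setting: Signed Robustness Radii}

We keep the assumptions of \citet{massena} throughout.

\begin{assumption}\label{ass}
The set $\X$ is closed and convex, and $s(\cdot,y)$ is continuous for every $y\in\Y$.
\end{assumption}

\begin{definition}[Signed radius]
For $z=(x,y)$, let $G_y=\{x'\in\X:s(x',y)\le q_\alpha\}$ and
\[
R_N(z)=\dist_N(x,\X\setminus G_y)-\dist_N(x,G_y)\in[-\infty,+\infty],
\]
where the distance to the empty set is $+\infty$. One of the two distances is always zero.
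\end{definition}

The set $G_y$ is closed, so it meets $\mathcal B_{N,\epsilon}(x)$ exactly when $R_N(z)\ge-\epsilon$. If the ball contains a point outside $G_y$, moving that point slightly towards $x$ shows that $R_N(z)<\epsilon$, and the converse is clear. Hence, for $\epsilon>0$,
\begin{equation}\label{eq:radius}
\glo(N,\epsilon)=P(R_N\ge\epsilon),\qquad \ghi(N,\epsilon)=P(R_N\ge-\epsilon),
\end{equation}
and likewise for $P_m$. We must therefore control a continuum of empirical distribution functions, one for each $p$.

\subsection{A Simultaneous Control over All $\ell_p$ Norms}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $m\ge1$, $\delta\in(0,1)$ and $\eta\in(0,1]$, and set
\[
K=\Big\lceil\frac{1+\log d}{\sqrt\eta}\Big\rceil,\qquad
\Delta=\sqrt{\frac{\log(2K/\delta)}{2m}}+\frac{25}{\sqrt m}.
\]
With probability at least $1-\delta$ over $\Deval$, for all $p\in[1,\infty]$, all $\epsilon>0$ and all $(p,\epsilon)$-attacks $h$,
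\begin{equation}\label{eq:main}
\glo_m(p,e^\eta\epsilon)-\Delta\;\le\;\gamma_h\;\le\;\ghi_m(p,e^\eta\epsilon)+\Delta .
\end{equation}
On the same event, the left-hand side is at least $\glo(p,e^{2\eta}\epsilon)-2\Delta$ and the right-hand side is at most $\ghi(p,e^{2\eta}\epsilon)+2\Delta$.
\end{theorem}

We call $\eta$ the \emph{tolerance}. The proof relies on a second result, which has no tolerance and adapts to the model. Its starting point is that changing the norm costs nothing as long as it does not change the \emph{order} of the radii.

\begin{definition}[Crossing number]\label{def:cross}
Write $R_\theta$ for the signed radius in the norm $\ell_p$ with $p=\theta^{-2}$, $\theta\in[0,1]$. Let $V(z,z')$ be the total variation of $\theta\mapsto\ind\{R_\theta(z)<R_\theta(z')\}$ over the rationals of $[0,1]$, that is, the number of times this indicator switches. The population and empirical crossing numbers are
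\[
\kappa=\iint V\,dP\,dP,\qquad \kappa_m=\frac1{m^2}\sum_{i,j=1}^mV(Z_i,Z_j).
\]
\end{definition}

\begin{theorem}\label{thm:cross}
Suppose that Assumption~\ref{ass} holds, let $\delta\in(0,1)$, and let $\Delta$ be either of
\begin{equation}\label{eq:deltas}
\sqrt{\frac{\log((1+\kappa)/\delta)}{2m}}+\frac{25}{\sqrt m}
\qquad\text{or}\qquad
\frac{25+6\sqrt{\log(1+\kappa_m)}}{\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}} .
\end{equation}
With probability at least $1-\delta$, for all $p\in[1,\infty]$ and all $\epsilon>0$,
\[
|\glo_m(p,\epsilon)-\glo(p,\epsilon)|\le\Delta\qquad\text{and}\qquad|\ghi_m(p,\epsilon)-\ghi(p,\epsilon)|\le\Delta .
\]
In particular, \eqref{eq:main} holds with $\eta=0$ and this $\Delta$.
\end{theorem}

Theorem~\ref{thm:cross} is proved in Appendix~\ref{app:cross}. No bound on $\kappa$ holds for all scores. However, $\theta\mapsto 2(1+\log d)^2\theta^2-\log|R_\theta(z)|$ turns out to be convex, whatever the score. Replacing it by a polygonal line changes the radii by a factor at most $e^{\eta/2}$ and leaves fewer than $2K$ crossings per pair. This gives Theorem~\ref{thm:main} (Appendix~\ref{app:main}).

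\paragraph{Interpretation}
A single event of probability $1-\delta$ covers every $\ell_p$ attacker. For fixed $\eta$ the margin is $O(m^{-1/2})$, and the dimension enters only through $\log\log d$. Even for $\eta=1/m$, with $d$ and $\delta$ fixed, the margin is asymptotically $\sqrt2$ times smaller than that of \eqref{eq:old} at coverage $1/2$, although \eqref{eq:old} concerns one norm. Exact radii are not needed for validity: in \eqref{eq:main}, one may replace $\glo_m$ and $\ghi_m$ by the lower and upper bounds returned by any sound verifier.

\subsection{Binomial Corrections}

Near coverage $0$ or $1$, binomial corrections are smaller than a constant margin. The next result, proved by a simpler discretization argument in Appendix~\ref{app:binom}, has \eqref{eq:old} as a part of its conclusion.

\begin{proposition}\label{prop:binom}
Suppose that Assumption~\ref{ass} holds. Fix a norm $N$, $\eta>0$ and $\delta\in(0,1)$, and assume that $m\ge C(1+\eta^{-1}\log d)\log^{5/2}(2m/\delta)$. With probability at least $1-\delta$, statement \eqref{eq:old} holds and, at the same time, for all $p\in[1,\infty]$, all $\epsilon>0$ and all $(p,\epsilon)$-attacks $h$,
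\[
b^-\big(\glo_m(p,e^\eta\epsilon)\big)\le\gamma_h\le b^+\big(\ghi_m(p,e^\eta\epsilon)\big).
\]
\end{proposition}

\section{On the Price of an Unknown Norm}\label{sec:opt}

We now compare Theorem~\ref{thm:main} with every possible audit, including those that exploit full knowledge of the score.

\begin{definition}[Optimal width]
Let $\NN$ be a family of norms on $\R^d$ and $\eta\ge0$. An \emph{audit} computes functions $\Gamma^-,\Gamma^+$ on $\NN\times(0,\infty)$ from $s$, $q_\alpha$ and $\Deval$. It has \emph{width $w$ at tolerance $\eta$} if, for every $P$ and almost every $\Dcal$, with probability at least $1-\delta$,
\[
\glo(N,e^\eta\epsilon)-w\le\Gamma^-(N,\epsilon)\le\gamma_h\le\Gamma^+(N,\epsilon)\le\ghi(N,e^\eta\epsilon)+w
\]
for all $N\in\NN$, all $\epsilon>0$ and all $(N,\epsilon)$-attacks $h$. We denote by $w^*(\NN,\eta)$ the infimum of the widths that are achievable for every $(\X,\Y,s)$ satisfying Assumption~\ref{ass}.
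\end{definition}

The trivial audit $\Gamma^-=0$, $\Gamma^+=1$ has width one. Thus $w^*=1$ means that, in the worst case, the data are of no use.

\subsection{The Family of $\ell_p$ Norms}

\begin{theorem}\label{thm:lp}
Let $\NN_\ell=\{\|\cdot\|_p:1\le p\le\infty\}$, $\delta\in(0,\frac1{10}]$, $\eta\in(0,1]$ and $\Lambda=\log\frac{1+\log d}{\delta\sqrt\eta}$. For all $m\ge1$,
\[
c\min\Big\{1,\sqrt{\Lambda/m}\Big\}\le w^*(\NN_\ell,\eta)\le\frac{\sqrt{2\Lambda}+51}{\sqrt m}.
\]
Along any sequence of parameters with $\Lambda\to\infty$ and $\Lambda/m\to0$,
\[
w^*(\NN_\ell,\eta)=(1+o(1))\sqrt{2\Lambda/m}.
\]
Finally, $w^*(\NN_\ell,0)=1$ for every $m$, already in dimension two.
\end{theorem}

\paragraph{Interpretation}
The three terms $\log\log d$, $\frac12\log(1/\eta)$ and $\log(1/\delta)$ in $\Lambda$ are all necessary, with exactly these coefficients. A union bound over a grid of norms uses about $(\log d)/\eta$ of them, and therefore misses the coefficient $\frac12$. The last statement shows that ``for all $p$'' cannot simply be inserted into \eqref{eq:old}. Either a tolerance or a model-dependent term such as $\kappa_m$ is needed.

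\subsection{Larger Families of Norms}

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Besides the $\ell_p$ norms, this family $\NN_{\rm sym}$ contains the top-$k$ and Orlicz norms. It also describes attackers subject to several constraints at once, such as an $\ell_1$ budget together with an $\ell_\infty$ budget.

\begin{theorem}\label{thm:sym}
Let $\delta\in(0,\frac1{10}]$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For $1/d\le\eta\le1$,
\[
c\min\bigg\{1,\sqrt{\frac{d^{\,c/\sqrt\eta}+\log(1/\delta)}{m}}\bigg\}\le w^*(\NN_{\rm sym},\eta)\le\sqrt{\frac{2\big(d^{\,C/\sqrt\eta}+\log(2/\delta)\big)}{m}} .
\]
\item[(b)] If $\NN$ contains all norms whose unit ball is an ellipsoid, then $w^*(\NN,\eta)=1$ for every $\eta\ge0$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lp} and~\ref{thm:sym} are proved in Appendices~\ref{app:lp} and~\ref{app:sym}. All the lower bounds use $1$-Lipschitz scores and attacks that ignore the label. A Lipschitz constraint on the network therefore does not circumvent them.

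\section{Numerical Illustration}\label{sec:num}

We evaluate the margins for the ImageNet parameters of \citet{massena}, namely $m=35000$ and $\delta=10^{-4}$, with $d=3\cdot224^2$ and $\eta=0.01$. The values below are computed from the formulas, and no experiment is involved.

\begin{center}
\begin{tabular}{lccc}
\toprule
Bound & Norms covered & Budget inflation & Margin at coverage $1/2$\\
\midrule
\citet{massena} & one & none & $0.0159$\\
Grid bound \eqref{eq:dkwnet}, with $597$ norms & all $\ell_p$ & $1\%$ & $0.0153$\\
Theorem~\ref{thm:main} & all $\ell_p$ & $1\%$ & $0.0145+0.134$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Interpretation}
At coverage $1/2$, the margin previously spent on one norm suffices for all $\ell_p$ norms. Near $0$ or $1$, the single-norm binomial margin remains smaller at this sample size. The unoptimized term $25/\sqrt m$ dominates in Theorem~\ref{thm:main} for these parameters, so the grid bound is the one to use here.

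\section{Discussion}

\paragraph{Conclusion}
An audit of vanilla CP need not commit to a value of $p$. We gave coverage bounds that hold for all $\ell_p$ norms and all budgets, and showed that their width is optimal to leading order. The dependence of the sample size on the dimension is doubly logarithmic for $\ell_p$ norms and polynomial for symmetric norms, and no sample size suffices for arbitrary norms.

\paragraph{Limitations and future work}
Our results are statistical. Their tightness refers to exact robustness radii, which are expensive to compute, and a loose verifier gives valid but wider bounds. The lower bounds use specially constructed scores; measuring $\kappa_m$ on trained networks would show how far these are from the worst case. It also remains to reduce the constant $25$ and to find the exact constant in the exponent for symmetric norms.

\section*{Impact Statement}
This work is theoretical. Its certificates concern norm-bounded perturbations of i.i.d.\ data and should not be read as guarantees against other threats.

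\appendix

\section{Proof of Theorem~\ref{thm:cross}}\label{app:cross}

In this appendix, $(R_\theta)_{\theta\in[0,1]}$ is \emph{any} family of measurable functions with values in $[-\infty,\infty]$ such that $\theta\mapsto R_\theta(z)$ is continuous for each $z$. We define $V$, $\kappa$ and $\kappa_m$ as in Definition~\ref{def:cross}. For $\Theta\subset[0,1]$, let
\[
\mathcal F_\Theta=\big\{\ind\{R_\theta\ge t\}-\tfrac12:\theta\in\Theta,\ t\in\R\big\},\qquad
D_\Theta=\sup_{f\in\mathcal F_\Theta}|P_mf-Pf|,
\]
and $\Rad_\Theta=\E_\sigma\sup_{f\in\mathcal F_\Theta}|\frac1m\sum_i\sigma_if(Z_i)|$, where the $\sigma_i$ are independent uniform signs.

We use three standard facts \citep[see][]{blm}. For countable $\Theta$, symmetrization gives $\E D_\Theta\le2\E\Rad_\Theta$. Both $D_\Theta$ and $\Rad_\Theta$ have bounded differences $1/m$, so by McDiarmid's inequality each deviates from its mean by more than $u$, in a given direction, with probability at most $e^{-2mu^2}$. Finally, for $M$ functions of $L^2(P_m)$ norm at most $r$, we have $\E_\sigma\max_f\frac1m\sum_i\sigma_if(Z_i)\le r\sqrt{2\log(M)/m}$.

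\subsection{From Crossings to Rademacher Averages}

Write $I_\theta(z,z')=\ind\{R_\theta(z)<R_\theta(z')\}$ and consider the Kendall-type pseudo-distance
\[
k_m(\theta,\theta')=\frac1{m^2}\sum_{i,j}|I_\theta(Z_i,Z_j)-I_{\theta'}(Z_i,Z_j)|.
\]

\begin{lemma}\label{lem:rad}
Let $\Theta=\{\theta_1<\dots<\theta_T\}$ and $\lambda=\sum_{j<T}k_m(\theta_j,\theta_{j+1})$. Then
\[
\Rad_\Theta\le3\sqrt{\frac{\log(6+96\lambda)+18\log2}{m}} .
\]
\end{lemma}

\begin{proof}
Call \emph{$\theta$-level sets} the empty set and the sets $\{R_\theta\ge t\}$ with $t\in[-\infty,\infty]$.

\paragraph{Step 1: moving a level set}
Let $A=\{R_\theta\ge t\}$ and $k=k_m(\theta,\theta')$. We claim that some $\theta'$-level set $A'$ satisfies $P_m(A\triangle A')\le2\sqrt k$. If $P_m(A)\le\sqrt k$, take $A'=\varnothing$. Otherwise, let $t'$ be the smallest of the values $R_{\theta'}(Z_i)$ for which $P_m(A\cap\{R_{\theta'}\le t'\})>\sqrt k$, and set $A'=\{R_{\theta'}\ge t'\}$. By minimality, $P_m(A\setminus A')\le\sqrt k$. Next, if $z\in A'\setminus A$ and $z'\in A\cap\{R_{\theta'}\le t'\}$, then $I_\theta(z,z')=1$ and $I_{\theta'}(z,z')=0$. Hence
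\[
P_m(A'\setminus A)\cdot P_m(A\cap\{R_{\theta'}\le t'\})\le k,
\]
so that $P_m(A'\setminus A)\le\sqrt k$. This proves the claim.

\paragraph{Step 2: covering numbers}
Let $a\in(0,1]$. Group the $\theta_j$ according to the integer part of $16a^{-2}\sum_{i<j}k_m(\theta_i,\theta_{i+1})$, and pick a representative $\theta'$ in each of the at most $1+16\lambda/a^2$ groups. Within a group, $k_m\le a^2/16$. By Step~1, every set $\{R_\theta\ge t\}$ with $\theta\in\Theta$ is within $a/2$, in $L^1(P_m)$, of a level set of a representative. The $\theta'$-level sets are nested, so grouping them by the integer part of $2P_m(A')/a$ covers them within $a/2$ by at most $1+2/a$ sets. Thus $\mathcal F_\Theta$ has an $a$-cover in $L^1(P_m)$ of size at most $3(1+16\lambda)a^{-3}$. Since the differences take values in $\{-1,0,1\}$, it is a $\sqrt a$-cover in $L^2(P_m)$.

\paragraph{Step 3: chaining}
For $j\ge1$, the class $\mathcal F_\Theta\cup-\mathcal F_\Theta$ has a $2^{-j-1}$-cover in $L^2(P_m)$ of size at most $M_j=(6+96\lambda)2^{6(j+1)}$. For $j=0$ we use the cover $\{0\}$. Write each function as the sum of the differences between its successive approximations. At level $j$ there are at most $M_j^2$ such differences, of norm at most $3\cdot2^{-j-1}$. Therefore
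\[
\Rad_\Theta\le\frac3{\sqrt m}\sum_{j\ge1}2^{-j}\sqrt{\log M_j}.
\]
Jensen's inequality and $\sum_{j\ge1}2^{-j}(j+1)=3$ conclude the proof.
\end{proof}

\subsection{A DKW Inequality for Crossing Paths}

\begin{theorem}\label{thm:dkw}
If $\Delta$ is either quantity in \eqref{eq:deltas}, then $\Prob(D_{[0,1]}\le\Delta)\ge1-\delta$.
\end{theorem}

\begin{proof}
We proceed in three steps.

\paragraph{Step 1: reduction to rational parameters}
The deviation $(P_m-P)(R_\theta\ge t)$ is left-continuous in $t$. It is thus the limit of the deviations at points $(\theta,t')$, where $t'\uparrow t$ avoids the atoms of $R_\theta$ under $P$ and $P_m$. At such a point the deviation is continuous in $\theta$, by dominated convergence. So the supremum can be restricted to rational $\theta$, and then to rational $t$ by left-continuity. In particular, it is measurable.

\paragraph{Step 2: the bound with $\kappa$}
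We may assume $\kappa<\infty$. Let $\Theta=\{\theta_1<\dots<\theta_T\}$ consist of rationals, and set $k_j=\E\,k_m(\theta_j,\theta_{j+1})$. Since $V(z,z)=0$, we have $\sum_jk_j\le\E\kappa_m\le\kappa$. Split $\Theta$ according to the integer part of $\sum_{i<j}k_i$. This gives at most $1+\kappa$ blocks of consecutive parameters. On each block $B$, the quantity $\lambda$ of Lemma~\ref{lem:rad} has expectation at most $1$. By symmetrization and Jensen's inequality,
\[
\E D_B\le6\sqrt{\frac{\log102+18\log2}{m}}\le\frac{25}{\sqrt m}.
\]
McDiarmid's inequality yields $\Prob(D_B>\Delta)\le\delta/(1+\kappa)$, and a union bound gives $\Prob(D_\Theta>\Delta)\le\delta$. We conclude by letting $\Theta$ increase to $\mathbb Q\cap[0,1]$.

\paragraph{Step 3: the bound with $\kappa_m$}
Let $\Theta=\mathbb Q\cap[0,1]$ and $u=\sqrt{\log(2/\delta)/(2m)}$. Symmetrization and two applications of McDiarmid's inequality give $D_\Theta\le2\Rad_\Theta+3u$ with probability at least $1-\delta$. The class $\mathcal F_\Theta$ has finitely many restrictions to the sample, so $\Rad_\Theta=\Rad_{\Theta'}$ for some finite $\Theta'\subset\Theta$. Lemma~\ref{lem:rad} applies to $\Theta'$ with $\lambda\le\kappa_m$, and gives $2\Rad_\Theta\le(25+6\sqrt{\log(1+\kappa_m)})/\sqrt m$.
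\end{proof}

For $p\le p'$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|u\|_{p'}\le\|u\|_p\le d^{1/p-1/p'}\|u\|_{p'} .
\end{equation}
Hence the signed $\ell_p$ radii are continuous in $\theta$. They are measurable in $z$ because distance functions are continuous. Theorem~\ref{thm:cross} now follows from Theorem~\ref{thm:dkw} and \eqref{eq:radius}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $L=1+\log d$, and recall that $p=\theta^{-2}$.

\paragraph{Step 1: a convexity property of $\ell_p$ norms}
Fix $u\ne0$ and let $f(\theta)=\log\|u\|_p=\theta^2A(\theta^{-2})$, where $A(p)=\log\sum_i|u_i|^p$. For $\theta>0$, draw an index $I$ with probabilities $\nu_i=|u_i|^p/\|u\|_p^p$. Let $H\in[0,\log d]$ and $W$ be the mean and the variance of $\log(1/\nu_I)$. Then $H=A(p)-pA'(p)$ and $W=p^2A''(p)$, and differentiation gives
\[
f'(\theta)=2\theta H,\qquad f''(\theta)=2H+4W .
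\]
The function $t\mapsto(1+\log t)^2$ is increasing and concave on $[1,\infty)$, and $\E[1/\nu_I]\le d$. By Jensen's inequality,
\[
W+(1+H)^2=\E\big(1+\log(1/\nu_I)\big)^2\le L^2,
\]
so that $f''\le4L^2$. Thus $\theta\mapsto2L^2\theta^2-f(\theta)$ is convex, with derivative in $[0,4L^2]$. It is also continuous at $0$.

Call $z$ \emph{regular} if $0<|R_\theta(z)|<\infty$. By \eqref{eq:holder}, neither this property nor the sign of $R_\theta(z)$ depends on $\theta$. For regular $z$, we have $|R_\theta(z)|=\inf_{u\in U_z}\|u\|_p$ for a set $U_z\not\ni0$ that does not depend on $\theta$. Taking the supremum of the functions above over $u\in U_z$, we find that
\[
g_z(\theta)=2L^2\theta^2-\log|R_\theta(z)|
\]
is convex, non-decreasing and $4L^2$-Lipschitz on $[0,1]$.

\paragraph{Step 2: polygonal approximation}
We use the classical approximation of a convex function by its chords. Let $g_z'$ be the right derivative. The function $\chi(\theta)=\theta+g_z'(\theta)/(4L^2)$ is increasing on $[0,1)$, with values in $[0,2)$. Define
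\[
\theta_j=\inf\big(\{\theta\in[0,1):\chi(\theta)\ge2j/K\}\cup\{1\}\big),\qquad j=0,\dots,K,
\]
so that $0=\theta_0\le\dots\le\theta_K=1$. The infimum can be restricted to rationals, so these knots are measurable in $z$. Let $\tilde g_z$ be the linear interpolation of $g_z$ at the knots.

Consider a non-empty interval $(\theta_{j-1},\theta_j)$. Let $a$ be its length and $4L^2a'$ the increase of $g'_z$ inside it. By construction $a+a'\le2/K$. A convex function lies above its tangents at both endpoints, so its chord exceeds it by at most a quarter of the length times the increase in slope. Here this is $L^2aa'\le L^2/K^2\le\eta$. Therefore $0\le\tilde g_z-g_z\le\eta$.

Set $\tilde R_\theta(z)=R_\theta(z)\exp\big(g_z(\theta)-\tilde g_z(\theta)+\eta/2\big)$ for regular $z$, and $\tilde R_\theta(z)=R_\theta(z)$ otherwise. These functions are measurable in $z$ and continuous in $\theta$. They differ from $R_\theta(z)$ by a factor in $[e^{-\eta/2},e^{\eta/2}]$.

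\paragraph{Step 3: counting crossings}
The indicator $\ind\{\tilde R_\theta(z)<\tilde R_\theta(z')\}$ is constant in $\theta$ unless $z$ and $z'$ are regular with radii of the same sign. In that case
\[
\log|\tilde R_\theta(z)|-\log|\tilde R_\theta(z')|=\tilde g_{z'}(\theta)-\tilde g_z(\theta),
\]
because the quadratic terms cancel. This function is affine on each of at most $2K-1$ consecutive closed intervals covering $[0,1]$, and the indicator is monotone on each of them. The crossing number $\tilde\kappa$ of $\tilde R$ thus satisfies $1+\tilde\kappa\le2K$.

\paragraph{Step 4: conclusion}
By Theorem~\ref{thm:dkw}, with probability at least $1-\delta$, we have $|(P_m-P)(\tilde R_\theta\ge t)|\le\Delta$ for all $\theta$ and $t$. For $\epsilon>0$, Step~2 gives
\begin{gather*}
\{R_\theta\ge e^\eta\epsilon\}\subset\{\tilde R_\theta\ge e^{\eta/2}\epsilon\}\subset\{R_\theta\ge\epsilon\},\\
\{R_\theta\ge-\epsilon\}\subset\{\tilde R_\theta\ge-e^{\eta/2}\epsilon\}\subset\{R_\theta\ge-e^\eta\epsilon\}.
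\end{gather*}
By \eqref{eq:radius}, we get $\glo_m(p,e^\eta\epsilon)\le\glo(p,\epsilon)+\Delta$ and $\ghi(p,\epsilon)\le\ghi_m(p,e^\eta\epsilon)+\Delta$, which imply \eqref{eq:main}. The same two inequalities hold with $P$ and $P_m$ exchanged. Applying these at the budget $e^\eta\epsilon$ proves the last assertion. \qed

\section{Proof of Proposition~\ref{prop:binom}}\label{app:binom}

\subsection{Nets of Norms}

A set $\NN_0$ of norms is an \emph{$\eta$-net} of $\NN$ if, for every $N\in\NN$, there are $N_0\in\NN_0$ and $a>0$ with $aN_0\le N\le e^\eta aN_0$. Then $\mathcal B_{N,\epsilon}\subset\mathcal B_{N_0,\epsilon/a}\subset\mathcal B_{N,e^\eta\epsilon}$, so that
\begin{equation}\label{eq:net}
\glo(N,e^\eta\epsilon)\le\glo(N_0,\epsilon/a)\le\glo(N,\epsilon).
\end{equation}
The reverse inequalities hold for $\ghi$, and the empirical versions satisfy the same relations. By \eqref{eq:holder}, letting $1/p$ range over the midpoints of $\lceil(\log d)/(2\eta)\rceil$ equal subintervals of $[0,1]$ gives an $\eta$-net of $\NN_\ell$.

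The DKW inequality \citep{massart} states that an empirical distribution function deviates from its mean by more than $u$, in sup norm, with probability at most $2e^{-2mu^2}$. Together with \eqref{eq:radius}, \eqref{eq:net} and a union bound, it shows that
\begin{equation}\label{eq:dkwnet}
\Gamma^-=\glo_m(N_0,\epsilon/a)-\Delta_0,\quad\Gamma^+=\ghi_m(N_0,\epsilon/a)+\Delta_0,\quad\text{with }\Delta_0=\sqrt{\frac{\log(2|\NN_0|/\delta)}{2m}},
\end{equation}
is an audit of width $2\Delta_0$ at tolerance $\eta$.

\subsection{A Kullback--Leibler Band}

Let $\kl(g,t)=g\log\frac gt+(1-g)\log\frac{1-g}{1-t}$, and let $\Phi$ be the standard normal distribution function. For $B\sim\Bin(m,t)$, $0<t<1$ and $0\le k\le m$,
\begin{equation}\label{eq:zs}
\min\{\Prob(B\le k),\Prob(B\ge k)\}\ge\Phi\big(-\sqrt{2m\,\kl(k/m,t)}\big).
\end{equation}
For $0<k<m$, this follows from the theorem of \citet{zs}, which places $\Phi\big(\mathrm{sgn}(k-mt)\sqrt{2m\,\kl(k/m,t)}\big)$ between $\Prob(B\le k-1)$ and $\Prob(B\le k)$. For $k\in\{0,m\}$, the left-hand side equals $e^{-m\kl(k/m,t)}$ and the bound is immediate.

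The next lemma is a peeling bound in the style of \citet{garivier}. We include a proof for completeness.

\begin{lemma}\label{lem:kl}
Let $N$ be a norm and $\beta>1$. With probability at least $1-2\lceil\beta\log(2m)\rceil e^{1-\beta}$, we have $m\,\kl\big(P_m(R_N\ge r),P(R_N\ge r)\big)\le\beta$ for all $r\in\R$.
\end{lemma}

\begin{proof}
By the quantile transform, it suffices to bound $m\,\kl(G(t),t)$ for $t\in(0,1)$, where $G$ is the empirical distribution function of independent uniform variables $U_1,\dots,U_m$. By symmetry, at the cost of the factor $2$, we only consider $G(t)>t$.

For $v\in[0,1]$, let $Q_t(v)=\prod_i(1-v+v\ind\{U_i\le t\}/t)$. As $t$ decreases, this is a non-negative martingale with mean one. By Doob's maximal inequality, $\sup_tQ_t(v)>e^{\beta-1}$ has probability at most $e^{1-\beta}$.

Suppose that $g=G(t)>t$ and $m\,\kl(g,t)>\beta$. With $v^*=(g-t)/(1-t)\in(0,1]$, we have $\log Q_t(v^*)=m\,\kl(g,t)$. Moreover $v^*\ge1/(2m)$. Indeed, if $t\le g/2$ then $v^*\ge g/2\ge1/(2m)$, and otherwise
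\[
\frac1m<\kl(g,t)\le\frac{(g-t)^2}{t(1-t)}\le v^*.
\]
Hence one of the points $v_j=(1-1/\beta)^j$, $1\le j\le\lceil\beta\log(2m)\rceil$, lies in $[(1-1/\beta)v^*,v^*]$. Since $v\mapsto\log Q_t(v)$ is concave and vanishes at $0$, we get $\log Q_t(v_j)>\beta-1$. A union bound over $j$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binom}]
Define $\beta$ by $\Phi(-\sqrt{2\beta})=\delta'$. For $C$ large enough we have $m\ge8$, so $\beta>1$. Standard Gaussian tail bounds give $\beta\le\log(2m/\delta)$ and $e^{-\beta}\le6\sqrt\beta\,\delta'$. Apply Lemma~\ref{lem:kl} to $N$ and to each norm of the above $\eta$-net of $\NN_\ell$. The total probability of failure is at most
\[
\Big(2+\frac{\log d}{2\eta}\Big)\cdot12e\,\lceil\beta\log(2m)\rceil\sqrt\beta\cdot\frac{\delta}{2m-2},
\]
which is at most $\delta$ under the assumption on $m$. By \eqref{eq:zs}, $m\,\kl(g,t)\le\beta$ implies $b^-(g)\le t\le b^+(g)$; when $t\in\{0,1\}$ it forces $g=t$, with the same conclusion. Together with \eqref{eq:radius}, this proves \eqref{eq:old} for $N$ and for each norm of the net. The claim for all $p$ follows from \eqref{eq:net} and the monotonicity of $b^\pm$.
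\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

The upper bound is Theorem~\ref{thm:main} with tolerance $\eta/2$. Indeed, we then have $2K\le5(1+\log d)/\sqrt\eta$, and $\sqrt{2\Lambda+2\log5}\le\sqrt{2\Lambda}+1$ because $\Lambda\ge\log10$.

\subsection{Scores with Prescribed Adversarial Examples}\label{app:score}

Suppose we are given finitely many pairs $(N,\epsilon)$ and finitely many finite sets $F_i\subset\R^d\setminus\{0\}$, not all empty. Take $\X=\R^d$, choose centers $x_i$, and set
\[
F=\bigcup_i(x_i+F_i),\qquad s(x,y)=\max\{0,\rho-\dist_2(x,F)\}.
\]
This score is $1$-Lipschitz. If the centers are far enough apart and $\rho>0$ is small enough, then:
\begin{itemize}
\item $s(x_i,y)=0$, and $s(x_i+u,y)>0$ for all $u\in F_i$;
\item for each given pair $(N,\epsilon)$, if $N(u)>e^\eta\epsilon$ for all $u\in F_i$, then $s(\cdot,y)$ vanishes on $\mathcal B_{N,e^\eta\epsilon}(x_i)$, since this compact ball is at positive distance from $F$.
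\end{itemize}
We only use laws $P$ supported on the centers, with a constant label. Then $q_\alpha=0$ almost surely, and the auditor observes nothing but $m$ i.i.d.\ indices $i$.

\begin{lemma}\label{lem:private}
Let $\delta\le1/10$. Suppose there are norms $N_j\in\NN$, budgets $\epsilon_j>0$ and vectors $u_j$, for $j=1,\dots,M$, such that
\[
N_j(u_j)=\epsilon_j\qquad\text{and}\qquad N_i(u_j)>e^\eta\epsilon_i\quad\text{for all }i\ne j.
\]
Then $w^*(\NN,\eta)^2\ge1-\exp(-\zeta^2/(m+1))$, where $\zeta=\Phi^{-1}(1-4\delta/M)$.
\end{lemma}

\begin{proof}
Index the centers by $\omega\in\{0,1\}^M$ and take $F_\omega=\{u_j:\omega_j=0\}$. Under $P$, let the bits $\omega_j$ be independent with means $\mu_j$. The $(N_j,\epsilon_j)$-attack $x\mapsto x+u_j$ has coverage at most $\mu_j$, whereas $\glo(N_j,e^\eta\epsilon_j)\ge\mu_j$. An audit of width $w$ therefore satisfies, with probability at least $1-\delta$,
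\[
\mu_j-w\le\Gamma^-(N_j,\epsilon_j)\le\mu_j\qquad\text{for all }j.
\]
We may assume $w<1$. Let $v\in(w,1)$, and draw the $\mu_j$ independently and uniformly from $\{\frac{1-v}2,\frac{1+v}2\}$. The audit then identifies all of them with probability at least $1-\delta$. The posterior is a product measure, so no procedure succeeds with probability greater than $(1-e_m)^M$, where $e_m$ is the Bayes error for one bit observed $m$ times. Thus $Me_m\le-\log(1-\delta)\le2\delta$.

Let $m'\in\{m,m+1\}$ be even and $B\sim\Bin(m',\frac{1-v}2)$. Majority vote is a Bayes rule, and $2\,\kl(\frac12,\frac{1-v}2)=-\log(1-v^2)$. By \eqref{eq:zs},
\[
e_m\ge e_{m'}\ge\tfrac12\Prob(B\ge m'/2)\ge\tfrac12\Phi\Big(-\sqrt{-(m+1)\log(1-v^2)}\Big).
\]
Hence $-(m+1)\log(1-v^2)\ge\zeta^2$, and we let $v\downarrow w$.
\end{proof}

\subsection{Separating Many $\ell_p$ Balls}

Let $\nu\in\R^d$ be the probability vector $\big(\frac23,\frac1{3(d-1)},\dots,\frac1{3(d-1)}\big)$, let $H$ be its entropy, and let $b=\log(2d-2)\ge\log d$. Set $M=\lceil b/(17\sqrt\eta)\rceil$ and, for $j=1,\dots,M$,
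\[
r_j=1-\frac{17\sqrt\eta\,(j-1)}{b}\in(0,1],\qquad N_j=\|\cdot\|_{1/r_j},\qquad\epsilon_j=e^{Hr_j},\qquad u_j=\big((e^H\nu_k)^{r_j}\big)_{k\le d}.
\]
If $I$ has law $\nu$, then $H+\log\nu_I$ equals $b/3$ with probability $2/3$ and $-2b/3$ otherwise. Writing $\Psi(\xi)=\log(\frac23e^{\xi/3}+\frac13e^{-2\xi/3})$, we obtain
\[
\log\frac{N_i(u_j)}{\epsilon_i}=r_i\log\sum_k\nu_k(e^H\nu_k)^{r_j/r_i-1}=r_i\Psi\Big(\frac{b(r_j-r_i)}{r_i}\Big).
\]
This vanishes for $i=j$. The function $\Psi$ is convex, $\Psi(0)=\Psi'(0)=0$, and $\Psi''(\xi)=2e^\xi/(1+2e^\xi)^2\ge1/8$ on $[-1,1]$. For $r\in(0,1]$, convexity then gives
\[
r\Psi(\xi/r)\ge\Psi(\xi)\ge\min\{\xi^2,|\xi|\}/16 .
\]
For $i\ne j$ we have $|b(r_j-r_i)|\ge17\sqrt\eta$, so $\log(N_i(u_j)/\epsilon_i)\ge17\eta/16>\eta$. Lemma~\ref{lem:private} thus applies.

Since $\log d\ge0.4(1+\log d)$, we have $\log(M/\delta)\ge\Lambda-\log43$. Hence $\zeta^2\ge(2-o(1))\Lambda$ as $\Lambda\to\infty$. As $\zeta\ge\Phi^{-1}(0.6)>0$ in all cases, we also have $\zeta^2\ge c\Lambda$. This proves both lower bounds. Finally, $w^*(\NN_\ell,0)\ge w^*(\NN_\ell,\eta)$ for every $\eta>0$. Letting $\eta\downarrow0$ with $m$ fixed gives $\zeta\to\infty$, so $w^*(\NN_\ell,0)=1$. \qed

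\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

For part (b), take any number $M$ of pairwise non-parallel Euclidean unit vectors $u_j$. Set $\epsilon_j=1$ and
\[
N_j(u)^2=\langle u,u_j\rangle^2+A^2\|u-\langle u,u_j\rangle u_j\|_2^2 .
\]
For $A$ large enough, Lemma~\ref{lem:private} applies, and we let $M\to\infty$. We now prove part (a).

\subsection{Upper Bound}

By \eqref{eq:dkwnet}, it suffices to find an $\eta$-net with $\log|\NN_0|\le d^{C/\sqrt\eta}$. For $k=0,\dots,d$, let $T_u(k)$ be the sum of the $k$ largest values among the $|u_i|$. Extend $T_u$ linearly between integers, and by a constant beyond $d$. It is concave and non-decreasing, with $T_u(0)=0$. We use two classical results.
\begin{itemize}
\item If $T_u\le T_v$, then $N(u)\le N(v)$ for every symmetric norm $N$ \citep[see][Lemma~2.6]{andoni}.
\item For $a\in(0,1]$, the concave $1$-Lipschitz functions from $[1,2]$ to $[1,2]$ can be split into at most $e^{C/\sqrt a}$ classes of sup-norm diameter at most $a$ \citep{bronshtein}.
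\end{itemize}

\paragraph{Step 1: test vectors}
Let $a=\eta/10$ and $\|u\|_\infty=1$. For $0\le j<\lceil\log_2d\rceil$, the function $t\mapsto T_u(2^jt)/T_u(2^j)$ on $[1,2]$ is concave and $1$-Lipschitz, with values in $[1,2]$. Record its class and the integer $\lfloor a^{-1}\log T_u(2^j)\rfloor$. This integer is $0$ for $j=0$, and has at most $2+1/a$ possible values given the previous one. There are thus at most $d^{C/\sqrt\eta}$ possible records. Select one test vector for each record that occurs.

If $u$ and $v$ have the same record, then $|\log T_u-\log T_v|\le2a$ on $[1,d]$. Hence $|\log N(u)-\log N(v)|\le2a$ for every symmetric norm $N$.

\paragraph{Step 2: the net}
Normalize each symmetric norm by $N(1,0,\dots,0)=1$, so that $1\le N(v)\le d$ for every test vector $v$. If two normalized norms $N,N'$ have the same value of $\lfloor a^{-1}\log N(v)\rfloor$ at each test vector, Step~1 gives $|\log N(u)-\log N'(u)|\le5a=\eta/2$ for all $u\ne0$. Keeping one norm for each list of values gives an $\eta$-net with
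\[
\log|\NN_0|\le d^{C/\sqrt\eta}\log(1+10\eta^{-1}\log d).
\]
The last factor is absorbed by increasing $C$.

\subsection{Lower Bound}

Lemma~\ref{lem:private} with $M=1$ already gives
\begin{equation}\label{eq:one}
w^*(\NN_{\rm sym},\eta)\ge c\min\big\{1,\sqrt{\log(1/\delta)/m}\big\}.
\end{equation}
We use two Gilbert--Varshamov codes, obtained by greedy selection and Hoeffding's inequality. There are at least $e^{l/8}$ binary words of length $l$ at pairwise Hamming distance greater than $l/4$. There are also at least $e^{l/32}$ words in $\{1,\dots,8\}^l$ that pairwise agree in fewer than $l/4$ positions.

\paragraph{Step 1: reduction to a packing problem}
Call $v_1,\dots,v_T\in\R^d$ a \emph{packing} if they are Euclidean unit vectors with non-negative, non-increasing coordinates, and $\epsilon_0=\max_{i\ne j}\langle v_i,v_j\rangle<e^{-\eta}$. We claim that a packing implies
\begin{equation}\label{eq:pack}
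w^*(\NN_{\rm sym},\eta)\ge c\min\big\{1,\sqrt{T/m}\big\}.
\end{equation}
By \eqref{eq:one}, and discarding one vector if needed, we may assume that $T\ge26$ and that $T$ is even. Note that $\epsilon_0>0$, since all first coordinates are positive. Let $u^*$ be the non-increasing rearrangement of $(|u_i|)_i$. For non-empty $S\subset\{1,\dots,T\}$, set
\[
N_S(u)=\max_{i\in S}\langle v_i,u^*\rangle .
\]
Each $\langle v_i,u^*\rangle$ is a non-zero, non-negative combination of the norms $T_u(k)$, so $N_S$ is a symmetric norm. We have $N_S(v_i)=1>e^\eta\epsilon_0$ for $i\in S$, and $N_S(v_i)\le\epsilon_0$ for $i\notin S$.

Use the score of Appendix~\ref{app:score} with $F_i=\{v_i\}$, and view $P$ as a law on $\{1,\dots,T\}$. Moving $x_i$ to $x_i+v_i$ for each $i\notin S$ is an $(N_S,\epsilon_0)$-attack with coverage $P(S)$, whereas $\glo(N_S,e^\eta\epsilon_0)\ge P(S)$. With probability at least $0.9$, an audit of width $w$ thus satisfies
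\[
P(S)-w\le\Gamma^-(N_S,\epsilon_0)\le P(S)\qquad\text{for all }S\ne\varnothing .
\]
Two laws that satisfy these inequalities for the same $\Gamma^-$ are within $w$ in total variation.

We may assume $0<w<1/4$. For $\omega\in\{-1,1\}^{T/2}$, let $P_\omega$ give masses $(1+4w\omega_j)/T$ and $(1-4w\omega_j)/T$ to the points $2j-1$ and $2j$. The total variation distance between two such laws is $8w/T$ times the Hamming distance. The binary code therefore provides at least $e^{T/16}$ laws at pairwise distance greater than $w$, and the audit identifies the right one with probability at least $0.9$. Each $P_\omega$ has $\chi^2$ divergence $16w^2$ from the uniform law, hence Kullback--Leibler divergence at most $16w^2$. Fano's inequality gives $0.9\,T/16\le16mw^2+\log2$, which proves \eqref{eq:pack}.

\paragraph{Step 2: a packing for small $\eta$}
Let $k=\lfloor(32\eta)^{-1/2}\rfloor$ and suppose that $k\ge300$. Since $\eta\ge1/d$, we have $k\le\sqrt d/2$. Let $J=1+\lfloor\log_4\sqrt d\rfloor$ and $l=kJ$. Form consecutive blocks of coordinates, indexed in lexicographic order by $(j,i)$ with $0\le j<J$ and $1\le i\le k$, where block $(j,i)$ has $4^j$ coordinates. This uses at most $k4^J/3\le d$ coordinates. For $\omega\in\{0,1\}^l$, let $v_\omega$ be equal to
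\[
2^{-j}\Big(2-\frac{i-\omega_{j,i}}k\Big)
\]
on block $(j,i)$, and to zero elsewhere. Its coordinates are non-negative and non-increasing. Its squared norm is a positive multiple of $k^{-2}$ that is at most $4l$, so it takes at most $4l^3\le e^{l/16}$ values, where we used $l\ge300$.

Among the words of the binary code, at least $e^{l/16}$ therefore give vectors of the same norm. Their pairwise squared distances exceed $l/(4k^2)$. After normalization, the squared distances exceed $1/(16k^2)\ge2\eta$, so the inner products are less than $1-\eta\le e^{-\eta}$. This is a packing with $T\ge e^{kJ/16}\ge d^{c/\sqrt\eta}$.

\paragraph{Step 3: a packing for large $\eta$}
If $k<300$, then $\eta$ is bounded below by a universal constant, and it suffices to reach $T\ge c\,d^{c}$. Let $l=\lfloor\log d/(16\log41)\rfloor$. If $l=0$, then $d$ is bounded and \eqref{eq:one} suffices. Otherwise, for $1\le j\le8l$, let $a_j$ be the unit vector that is a positive constant on the first $41^{2j}$ coordinates and zero elsewhere. Then $\langle a_i,a_j\rangle=41^{-|i-j|}$, so $\sum_{j\ne i}\langle a_i,a_j\rangle\le1/20$.

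Split the indices into $l$ groups of eight. Each word of the second code selects one index per group, and we add up the corresponding vectors $a_j$. These sums have squared norm at least $l$ and pairwise inner products at most $l/4+l/20$. After normalization, the inner products are at most $0.3<e^{-1}\le e^{-\eta}$. This is a packing with $T\ge e^{l/32}\ge c\,d^c$.

Combining \eqref{eq:one} and \eqref{eq:pack} with Steps~2 and~3 proves the lower bound. \qed

\end{document}
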